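\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Online Learning with Mean-Field Neural Networks:\\
The Spectral Gap and a Phase Transition for Static Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
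\maketitle

\begin{abstract}
We determine when noisy online gradient descent on non-convex losses keeps up with the best distribution chosen in hindsight. Let $\beta$ be the temperature and $\omega$ the spectral gap of that distribution. If the loss gradients stay within $\beta\sqrt{\omega}/4$ of their time average, the static regret is bounded. Fluctuations of any size above $\beta\sqrt{\omega}$ can make it linear. This holds for every smooth landscape with a spectral gap, in every dimension and at every temperature. For two-layer mean-field networks with weight decay $\lambda$ and training force at most $G$, we obtain a phase transition. When $\lambda\beta\ge 100G^2$, the regret is at most $6G^2/\lambda^2$ on every time window and for every data path. When $\lambda\beta<G^2$, it can grow linearly. For the comparison with the untrained network we find the exact boundary, $\lambda\beta=G^2/4$. Finally, at high temperature, noisy gradient descent with $N$ neurons has regret $O(\log n+n/N)$ over $n$ discrete rounds.
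\\[2ex]
\noindent\textbf{Keywords}: Online learning, mean-field Langevin dynamics, Poincar\'e inequality, regret lower bounds, Brownian ratchets.
\\[2ex]
\noindent\textbf{Mathematics Subject Classification:} 60J60, 35Q84, 68T07, 68W27.
\end{abstract}

\section{Introduction}

A forecaster working from a live data feed cannot use observations that have not yet arrived. The cheapest way to respect this constraint is to keep a single network and move its weights along the gradient of the current loss, with some weight decay and some injected noise. The natural yardstick is a network fitted afterwards to the whole record. The difference between the two cumulative costs is the static regret. If it is bounded, then giving up hindsight costs nothing in the long run.

\citet{BHZ26} formulated this problem for two-layer networks in the mean-field regime. Extending \citet{GHLR22}, they bound the regret by a constant when the objective is displacement convex. They verify this property when the weight decay $\lambda$ dominates the Hessian of a neuron, a condition in which the temperature $\beta$ plays no role. Without convexity, their bounds are linear in the horizon even at high temperature, and they argue that nothing sublinear should be expected. They leave lower bounds and discrete time open.

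It is therefore unknown whether this algorithm has sublinear regret for non-convex neurons. There is reason to hope that it does. The objective is convex along mixtures of measures, and for fixed data this gives global convergence at every temperature \citep{Chi22,NWS22}. We show that bounded and linear regret both occur, and we identify the quantity that separates them. The algorithm is left unchanged.

\begin{itemize}
\item[(1)] Theorem \ref{thm:gap} treats online Langevin dynamics with arbitrary non-convex losses. Let $\omega$ be the spectral gap of the benchmark, and let $\kappa$ bound the fluctuation of the loss gradients around their average. The regret is bounded if $\kappa\le\beta\sqrt\omega/4$, and it can be linear for every $\kappa>\beta\sqrt\omega$. The two bounds match up to the factor $4$ for each individual landscape.

\item[(2)] Theorem \ref{thm:network} applies this to networks whose training force is at most $G$. If $\lambda\beta\ge100G^2$, the regret on every time window is at most $6G^2/\lambda^2$. Neither the condition nor the bound involves the dimension, the Hessian of the neuron, or the volatility of the data. If $\lambda\beta<G^2$, linear regret occurs within the model of \citet{BHZ26}. Proposition \ref{prop:tanh} shows that it also occurs for ordinary $\tanh$ neurons at low temperature.

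\item[(3)] Theorem \ref{thm:exact} locates a second boundary exactly. Online training is guaranteed not to increase the cumulative squared error of the untrained network if and only if $\lambda\beta\ge G^2/4$.

\item[(4)] Theorem \ref{thm:particle} covers finite width and discrete time. At high temperature, $N$ neurons trained for $n$ rounds on an arbitrary data sequence have regret $O(\log n+n/N)$. The proof does not use propagation of chaos.
\end{itemize}

The usual algorithms with sublinear regret for general non-convex losses store the cumulative loss function and then sample from it or minimize it globally \citep{AGH19,SN20,HMMR20}. Gradient methods have been analyzed for local notions of regret \citep{HSZ17} and for losses that become convex after a change of variables \citep{GLH22}. For noiseless gradient descent, \citet{Bar26} and \citet{SFJ26} obtain linear regret by steering the iterate around a loop. Our lower bound also uses a loop, but here the loop competes with diffusion, and this competition creates the threshold.

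Several ingredients are borrowed. Storage functions go back to \citet{Wil72}, and \citet{CP21} connect them with bounded regret. The main term of our storage function is the linearized Wasserstein distance \citep{OV00}, and its correction is a truncation in the style of De Giorgi. The mechanism of the lower bound is known in physics as stochastic Stokes' drift, a type of Brownian ratchet \citep{JL98,Rei02}. Theorem \ref{thm:exact} differentiates the action of \citet{BB00} along a diffusion, as \citet{DNS12} do for a time-independent drift. The discrete analysis uses the interpolation of \citet{VW19} and the step sizes of \citet{HAK07}.

Section \ref{sec:formulation} describes the model. Section \ref{sec:properties} studies Langevin dynamics under a time-dependent force. Sections \ref{sec:mf} and \ref{sec:particle} state the regret bounds for infinite and finite width. Section \ref{sec:future} lists open questions, and the appendix contains the proofs.

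{\bf Notation}. Gradients are taken in $\theta\in\R^d$, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $\ang{\rho,\zeta}=\int\zeta\,d\rho$ and $x_\pm=\max(\pm x,0)$. The relative entropy is $\KL(\rho\|\pi)$, and $\chi^2(\rho\|\pi)=\int(d\rho/d\pi-1)^2d\pi$. Once a reference measure $\pi$ is fixed, $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(\pi)$, and $H^1=\{\zeta:\zeta,\nabla\zeta\in L^2(\pi)\}$. Positive constants $c$ and $C$ never depend on the horizon.

\section{Formulation}\label{sec:formulation}

The data form a path $Z_t=(X_t,Y_t)$, with inputs in a subset $\mathcal X$ of a Euclidean space and real labels. A neuron is a map $\sigma:\mathcal X\times\R^d\to\R$.

\begin{assumption}\label{A}
The neuron is twice continuously differentiable in $\theta$, the maps $\sigma$ and $\nabla\sigma$ are jointly continuous, and
\[
|\sigma|\le C_\sigma,\qquad |\nabla\sigma|\le C_1,\qquad \|D^2_{\theta\theta}\sigma\|_{op}\le C_2 .
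\]
The data path is continuous and $|Y_t|\le C_z$.
\end{assumption}

This is weaker than Assumptions 3.1 and 3.2 of \citet{BHZ26}. Our upper bounds hold for each path, so they hold almost surely in every diffusion environment considered there. Fix $\lambda,\beta>0$ and put
\[
\gamma:=\mathcal N\big(0,(\beta/\lambda)I_d\big),\qquad G:=2C_1(C_\sigma+C_z).
\]

\subsection{Two-layer neural networks}

A network of width $N\ge2$ predicts $N^{-1}\sum_i\sigma(X_t,\theta^i_t)$. Its neurons start as independent samples from $\gamma$ and follow
\begin{equation}\label{eq:particle}
d\theta^i_t=-\big[\lambda\theta^i_t+2e^i_t\nabla\sigma(X_t,\theta^i_t)\big]dt+\sqrt{2\beta}\,dB^i_t,
\qquad e^i_t:=\frac1{N-1}\sum_{j\ne i}\sigma(X_t,\theta^j_t)-Y_t ,
\end{equation}
where the $B^i$ are independent Brownian motions.

\subsection{Mean-field neural networks}

At infinite width, the law $\rho_t$ of a neuron is determined by $\rho_0=\gamma$ and
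\begin{equation}\label{eq:mf}
d\theta_t=-\big[\lambda\theta_t+\nabla v_t(\theta_t)\big]dt+\sqrt{2\beta}\,dB_t,
\qquad v_t:=2\big(\ang{\rho_t,\sigma(X_t,\cdot)}-Y_t\big)\sigma(X_t,\cdot).
\end{equation}
Both systems have Lipschitz coefficients and are well posed. The training force satisfies $|\nabla v_t|\le G$. The objective at $z=(x,y)$ is
\[
F(\rho,z):=\big(\ang{\rho,\sigma(x,\cdot)}-y\big)^2+\beta\KL(\rho\|\gamma).
\]
It differs from the free energy of \citet{BHZ26} by a term independent of $\rho$. For any $\pi$ with finite relative entropy, expanding the square gives
\begin{equation}\label{eq:linearize}
F(\rho_t,Z_t)-F(\pi,Z_t)=\ang{\rho_t-\pi,v_t}+\beta\KL(\rho_t\|\gamma)-\beta\KL(\pi\|\gamma)-\ang{\rho_t-\pi,\sigma(X_t,\cdot)}^2 .
\end{equation}

\subsection{Regret}

\begin{definition}
The static regret on the window $[S,T]$ is
\[
\cR(S,T):=\int_S^TF(\rho_t,Z_t)\,dt-\inf_\rho\int_S^TF(\rho,Z_t)\,dt .
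\]
\end{definition}

The average static regret of \citet{BHZ26} is the expectation of $\cR(0,T)$ over the data.

\section{Properties of forced Langevin dynamics}\label{sec:properties}

Throughout this section, $\pi=e^{-V}d\theta$ is a probability measure on $\R^d$, with $V$ locally Lipschitz. We assume that its spectral gap
\[
\omega:=\inf\big\{\|\nabla\zeta\|^2/\Var_\pi(\zeta):\ \zeta\in H^1\text{ non-constant}\big\}
\]
is positive. No convexity of $V$ is required. Recall that $C_c^\infty$ is dense in $H^1$. Applying the Poincar\'e inequality to truncations shows that $H^1$ contains all Lipschitz functions.

\subsection{Well-posedness}

Let $b_t(\theta)$ be a measurable vector field with $|b|\le\kappa$, and consider
\begin{equation}\label{eq:FP}
\partial_t\rho_t=\beta\Delta\rho_t+\nabla\cdot\big(\rho_t(\beta\nabla V+b_t)\big).
\end{equation}
We write $f_t=d\rho_t/d\pi$ and $h_t=f_t-1$, so that $\|h_t\|^2=\chi^2(\rho_t\|\pi)$. The weak form of \eqref{eq:FP} is
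\begin{equation}\label{eq:weak}
\frac{d}{dt}(f_t,\zeta)=-(\beta\nabla f_t+f_tb_t,\nabla\zeta),\qquad\zeta\in H^1 .
\end{equation}

\begin{lemma}\label{lem:wp}
Suppose $\chi^2(\rho_0\|\pi)<\infty$. For each $T$, equation \eqref{eq:weak} has a unique solution in $C([0,T];L^2(\pi))\cap L^2(0,T;H^1)$, and $f_t\pi$ is a probability measure. As an element of $C([0,T];L^2(\pi))$, the solution is continuous in $f_0\in L^2(\pi)$, and in $b$ under bounded almost everywhere convergence. If $\nabla V$ grows at most linearly, then $f_t\pi$ is the only weakly continuous probability solution of \eqref{eq:FP}.
\end{lemma}

\subsection{A dissipation inequality}

Given $\rho=(1+h)\pi$ with $h\in L^2(\pi)$, let $\psi\in H^1$ be the mean-zero solution of
\begin{equation}\label{eq:psi}
(\nabla\psi,\nabla\zeta)=(h,\zeta),\qquad\zeta\in H^1 .
\end{equation}
Taking $\zeta=\psi$ gives $\|\nabla\psi\|\le\|h\|/\sqrt\omega$. We define the storage function
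\begin{equation}\label{eq:Psi}
\Psi(\rho):=\frac12\|\nabla\psi\|^2+\frac1{6\omega}\int h_-^4\,d\pi .
\end{equation}
Since $h_-\le1$, we have
\begin{equation}\label{eq:Psibound}
0\le\Psi(\rho)\le\frac{2}{3\omega}\chi^2(\rho\|\pi).
\end{equation}
The relevant parameter is the P\'eclet number
\[
\Pe:=\frac{\kappa}{\beta\sqrt\omega},
\]
which compares transport by the force with diffusion over the length $\omega^{-1/2}$.

\begin{lemma}\label{lem:diss}
If $\Pe\le1/2$, then for almost every $t$,
\[
(b_t,\nabla\psi_t)+\beta\KL(\rho_t\|\pi)+\frac{d}{dt}\Psi(\rho_t)\le-\beta\Big(\frac14-\Pe\Big)\chi^2(\rho_t\|\pi).
\]
\end{lemma}

The first term of \eqref{eq:Psi} dissipates at the rate $\beta(1-\Pe)\chi^2$. This alone cannot pay for the relative entropy, because $\KL/\chi^2$ is close to one when $\rho$ nearly vanishes on a small set. The second term expresses the fact that a weak force cannot keep such a hole open against diffusion.

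\subsection{Rapidly oscillating forces}

For the lower bounds, let $V$ be smooth, and take $\rho_0=\pi$ and $b_t=\nabla u_t$. Given a bounded function $\varsigma_t(\theta)$ and $\iota\in\{0,1\}$, set
\[
J_\iota(T):=\int_0^T\Big[(h_t,u_t)+\iota\beta\KL(\rho_t\|\pi)-(h_t,\varsigma_t)^2\Big]dt .
\]
The function $\varsigma$ accounts for the last term of \eqref{eq:linearize}. Replacing $(t,u,\varsigma)$ by $(\beta t,u/\beta,\varsigma/\sqrt\beta)$ reduces the study of $J_\iota$ to the case $\beta=1$.

Let $L=\Delta-\nabla V\cdot\nabla$. Consider a smooth function $W(s,\theta)$ with $W(s+p/2,\cdot)=-W(s,\cdot)$ for some $p>0$, and put $U=\partial_sW$. We assume that $U$ and $\nabla U$ are bounded, and that $W$ and $LW$ are $C^1$ functions of $s$ with values in $H^1$. Let $q\in C_c^\infty(\R^d)$, and let $\Sigma(s,\theta)$ be bounded, continuous and $p$-periodic in $s$. With a bar denoting the average over a period, define
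\[
A:=\overline{\|LW\|^2},\qquad j:=\overline{LW\,\nabla U}.
\]
Let $m\in H^1$ be the mean-zero solution of
\begin{equation}\label{eq:m}
(\nabla m+\nabla q+j,\nabla\zeta)=0,\qquad\zeta\in H^1 .
\end{equation}

\begin{lemma}\label{lem:avg}
Let $\beta=1$, $u_t=U(t/\eps,\cdot)+\eps q$, and $\varsigma_t=\Sigma(t/\eps,\cdot)+O(\eps)$ uniformly. Suppose that
\[
\Lambda:=-\Big(1-\frac\iota2\Big)A+\frac\iota2\|m\|^2+(m,q)-\overline{(LW+m,\Sigma)^2}>0 .
\]
Then there is $\tau$ such that $J_\iota(\tau)>0$ for all sufficiently small $\eps$ with $\tau/\eps\in p\mathbb N$.
\end{lemma}

The oscillation creates a ripple $\eps LW$ in the density. The ripple follows the current loss and benefits the learner, which explains the term in $A$. It is also correlated with the force, and this produces a steady drift $-\eps j$. The drift displaces the density by $\eps m$, and the learner pays for the displacement. The next lemma shows that one unfavorable episode can be repeated indefinitely.

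\begin{lemma}\label{lem:repeat}
Suppose $u$, $\nabla u$ and $\varsigma$ are bounded on $[0,\tau]\times\R^d$ and $J_\iota(\tau)>0$. The inequality persists under sufficiently close approximations of $(u,\nabla u,\varsigma)$ in the sense of bounded almost everywhere convergence. Extend $(u,\varsigma)$ by zero on $(\tau,\tau')$ and then $\tau'$-periodically. If $\tau'$ is large enough, then $J_\iota(T)\ge cT-C$ for all $T$.
\end{lemma}

We apply these lemmas to a wave that travels across the level sets of a near-extremal function of the Poincar\'e inequality.

\begin{proposition}\label{prop:wave}
Let $\kappa>(2-\iota)\beta\sqrt\omega$, $\delta>0$ and $K\ge0$. There is a smooth time-periodic function $u$, compactly supported in $\theta$, with $|u|\le\delta$ and $|\nabla u|\le\kappa$, such that $J_\iota(T)\ge cT-C$ for $\varsigma=Ku$. If $\iota=1$, the time average of $u$ is zero.
\end{proposition}

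\section{Regret bounds for the mean-field case}\label{sec:mf}

\subsection{The spectral gap method for static regret}

Consider a stream of losses $\ell_t:\R^d\to\R$ and the online Langevin dynamics
\[
d\theta_t=-\nabla\ell_t(\theta_t)\,dt+\sqrt{2\beta}\,dB_t .
\]
The cost of a law $\rho$ at time $t$ is $\ang{\rho,\ell_t}+\beta\int\rho\log\rho$. Given a benchmark $\pi=e^{-V}d\theta$, write $\ell_t=\beta V+u_t$, and let $\rho_t$ solve \eqref{eq:weak} with $b_t=\nabla u_t$. The regret against $\pi$ is
\[
\cR_\pi(T):=\int_0^T\big[\ang{\rho_t-\pi,u_t}+\beta\KL(\rho_t\|\pi)\big]dt .
\]
The benchmark is optimal in hindsight when $\beta V$ equals the time average of the losses up to a constant. In that case $\nabla u_t$ is the fluctuation of the gradient around its average.

\begin{theorem}\label{thm:gap}
Let $\pi$ have spectral gap $\omega>0$.
\begin{enumerate}
\item If $|\nabla u_t|\le\kappa\le\beta\sqrt\omega/4$ and $\chi^2(\rho_0\|\pi)<\infty$, then for every $T$,
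\[
\cR_\pi(T)\le\frac{2}{3\omega}\chi^2(\rho_0\|\pi)-\Big(\frac\beta4-\frac\kappa{\sqrt\omega}\Big)\int_0^T\chi^2(\rho_t\|\pi)\,dt .
\]
\item If $V$ is smooth and $\kappa>\beta\sqrt\omega$, there is a smooth time-periodic $u$, with zero time average and $|\nabla u_t|\le\kappa$, such that the flow started at $\pi$ satisfies $\cR_\pi(T)\ge cT-C$.
\end{enumerate}
\end{theorem}

Thus the largest fluctuation that the algorithm tolerates lies between $\beta\sqrt\omega/4$ and $\beta\sqrt\omega$. In the second claim, the learner starts at the measure that is optimal over every whole number of periods, and its regret is still linear. For a metastable landscape with $\omega=e^{-(H+o(1))/\beta}$ as $\beta\to0$, the critical fluctuation is $e^{-(H+o(1))/(2\beta)}$.

\subsection{A phase transition for two-layer networks}

We first record the properties of the offline optimizer. Its Gibbs form appears in \citet[Lemma 4.1]{BHZ26}, and the gap estimate is a known perturbation argument; see \citet{CG22}.

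\begin{lemma}\label{lem:benchmark}
Let $g:=G/\sqrt{\lambda\beta}<2$, and let $Q$ be a probability measure on $\mathcal X\times[-C_z,C_z]$. The functional $\int F(\cdot,z)\,Q(dz)$ has a unique minimizer $\pi\propto e^{-w/\beta}\gamma$, where $w$ is bounded and $|\nabla w|\le G$. Moreover,
\[
\sqrt\omega\ge(1-g/2)\sqrt{\lambda/\beta},\qquad\chi^2(\gamma\|\pi)\le e^{g^2}-1 .
\]
\end{lemma}

Let $\rho^*_{S,T}$ denote the offline optimizer on $[S,T]$.

\begin{theorem}\label{thm:network}
Fix $d\ge1$ and positive constants $\lambda,\beta,C_\sigma,C_z,C_1$.
\begin{enumerate}
\item If $\lambda\beta\ge100G^2$, then for every neuron and data path satisfying Assumption \ref{A}, and all $0\le S<T$,
\begin{equation}\label{eq:main}
\cR(S,T)\le\frac{6G^2}{\lambda^2}-\frac\beta{26}\int_S^T\chi^2(\rho_t\|\rho^*_{S,T})\,dt .
\end{equation}
\item If $\lambda\beta<G^2$, there are a smooth neuron and a deterministic Lipschitz data path, satisfying Assumption \ref{A} for some $C_2$, such that $\cR(0,T)\ge cT-C$. They also satisfy Assumptions 3.1 and 3.2 of \citet{BHZ26}.
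\end{enumerate}
\end{theorem}

The first claim allows the Hessian bound $C_2$ to be arbitrarily large compared with $\lambda$, so temperature can replace displacement convexity. It also covers changing benchmarks. Cut the horizon into $K$ windows in any way, and fit a separate network to each window with full knowledge of its data. The single online network loses at most $6KG^2/\lambda^2$ against this family. If the data keep $\rho_t$ away from the offline optimizer, the last term of \eqref{eq:main} makes the regret linearly negative.

The linear bound of \citet[Theorem 4.17]{BHZ26} assumes that
\[
\lambda\beta\,e^{-4C_\sigma(C_\sigma+C_z)/\beta}>8C_\sigma^2C_1^2 .
\]
For $C_z=C_\sigma$ we have $G^2=16C_\sigma^2C_1^2$, so for large $\beta$ this hypothesis is compatible with $\lambda\beta<G^2$. Hence the linear order cannot be improved under that hypothesis alone. Strengthening it by a numerical factor makes the regret bounded.

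The neuron in the second claim is designed to reach the constant $1$. Linear regret itself needs no special architecture.

\begin{proposition}\label{prop:tanh}
Let $d=1$, $\sigma(x,\theta)=\tanh(x\theta)$ and $\lambda=\beta$. For every sufficiently small $\beta$, there is a continuous data path in $[0,2]\times[-2,2]$ such that $\cR(0,T)\ge cT-C$.
\end{proposition}

\subsection{The exact threshold against the untrained network}

A minimal requirement on a learner is that it should predict at least as well as it would without training. Without training, the law of a neuron stays equal to $\gamma$. We therefore consider the unregularized quantity
\[
\cR_0(T):=\int_0^T\Big[\big(\ang{\rho_t,\sigma(X_t,\cdot)}-Y_t\big)^2-\big(\ang{\gamma,\sigma(X_t,\cdot)}-Y_t\big)^2\Big]dt .
\]

\begin{theorem}\label{thm:exact}
Fix $d\ge1$ and positive constants $\lambda,\beta,C_\sigma,C_z,C_1$.
\begin{enumerate}
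\item If $\lambda\beta\ge G^2/4$, then $\cR_0(T)\le0$ for all $T$ and for every neuron and data path satisfying Assumption \ref{A}.
\item If $\lambda\beta<G^2/4$, there are a neuron and a data path of the kind described in Theorem \ref{thm:network}(2) such that $\cR_0(T)\ge cT-C$.
\end{enumerate}
\end{theorem}

The constant comes from an identity. We construct a vector field $a_t$ with $\rho_t-\gamma=-\nabla\cdot(\rho_ta_t)$ for which
\begin{equation}\label{eq:action}
\ang{\rho_t-\gamma,v_t}+\frac{d}{dt}\int\frac{|a_t|^2}2\,d\rho_t
=-\int\Big(\beta|\nabla a_t|^2+\lambda|a_t|^2-\nabla v_t\cdot\nabla\frac{|a_t|^2}{2}\Big)d\rho_t .
\end{equation}
The integrand is at least $\beta|\nabla a_t|^2-G|a_t||\nabla a_t|+\lambda|a_t|^2$. This quadratic form is non-negative exactly when $G^2\le4\lambda\beta$.

\section{Regret bounds for the particle case}\label{sec:particle}

For a law $P$ of $N$ neurons, define
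\[
F^N(P,z):=\int\Big(\frac1N\sum_{i=1}^N\sigma(x,\theta^i)-y\Big)^2dP+\frac\beta N\KL(P\|\gamma^{\otimes N}).
\]
The first term is the expected error of the finite network itself. If $P$ is exchangeable with marginal $P^1$, then $F^N(P,z)\ge F(P^1,z)$ by Jensen's inequality and the superadditivity of relative entropy. Our bounds therefore also control the marginal-law cost used by \citet{BHZ26}.

Let $z_k=(x_k,y_k)$ be an arbitrary sequence with $|y_k|\le C_z$, fixed independently of the training noise. Given time steps $\eta_k>0$, put $\bar\eta_k=(1-e^{-\lambda\eta_k})/\lambda$. Starting from independent $\theta^i_1\sim\gamma$, iterate
\begin{equation}\label{eq:sgd}
\theta^i_{k+1}=\theta^i_k-\bar\eta_k\big[\lambda\theta^i_k+2e^i_k\nabla\sigma(x_k,\theta^i_k)\big]+\sqrt{\beta\bar\eta_k(2-\lambda\bar\eta_k)}\,\xi^i_k .
\end{equation}
The residuals $e^i_k$ are defined as in \eqref{eq:particle}, and the $\xi^i_k$ are independent standard Gaussian vectors. This is noisy gradient descent, with the variance chosen so that $\gamma$ is invariant when the residuals vanish.

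\begin{theorem}\label{thm:particle}
Suppose Assumption \ref{A} holds and $\lambda\beta\ge400G^2$. There is a constant $C$, depending only on $\lambda,\beta,C_\sigma,C_z,C_1,C_2$, with the following properties for all $N\ge2$.
\begin{enumerate}
\item Suppose $\eta_k\le1/\lambda$ and $\eta_{k+1}^{-1}\le\eta_k^{-1}+\lambda/40$. The laws $P_k$ of the iterates \eqref{eq:sgd} satisfy
\[
\sum_{k=1}^nF^N(P_k,z_k)-\inf_\rho\sum_{k=1}^nF(\rho,z_k)\le C\Big(\frac1{\eta_1}+d\sum_{k=1}^n\eta_k+\frac nN\Big).
\]
In particular, $\eta_k=40/(\lambda(k+39))$ gives regret $O(d\log(n+1)+n/N)$.
\item The law $P_t$ of the continuous-time system \eqref{eq:particle} satisfies
\[
\int_0^TF^N(P_t,Z_t)\,dt-\inf_\rho\int_0^TF(\rho,Z_t)\,dt\le C\Big(1+\frac TN\Big).
\]
\end{enumerate}
\end{theorem}

\citet{BHZ26} compare the particles with the mean-field flow through the estimates of \citet{LL23}. We instead condition one neuron on the history of all the others. Its conditional law follows a forced Langevin flow, interrupted by Bayesian updates of variance $O(1/N)$ per unit time. Lemma \ref{lem:diss} holds for every force of the admissible size, so it applies whatever the other neurons do.

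\section{Future directions}\label{sec:future}

We have not determined the exact constant in Theorem \ref{thm:gap}. For a Gaussian benchmark, we conjecture that the critical P\'eclet number is $1$. An identity like \eqref{eq:action} that also accounts for the entropy would settle this. Our lower bounds use deterministic, oscillating data, and we have not estimated their slope. It would be useful to know the worst-case slope at low temperature, and which ergodic diffusion environments produce a positive one.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et al.(2019)]{AGH19} Agarwal, N., Gonen, A., and Hazan, E. (2019). Learning in non-convex games with an optimization oracle. \emph{COLT}.

\bibitem[Barakat et al.(2026)]{Bar26} Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., and Varvitsiotis, A. (2026). Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373.

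\bibitem[Bayraktar et al.(2026)]{BHZ26} Bayraktar, E., Han, B., and Zhang, Z. (2026). Continuous-time online learning via mean-field neural networks: Regret analysis in diffusion environments. arXiv:2604.10958.

\bibitem[Benamou and Brenier(2000)]{BB00} Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.}, 84.

\bibitem[Bogachev et al.(2015)]{BKRS15} Bogachev, V. I., Krylov, N. V., R\"ockner, M., and Shaposhnikov, S. V. (2015). \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society.

\bibitem[Boucheron et al.(2013)]{BLM13} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cattiaux and Guillin(2022)]{CG22} Cattiaux, P. and Guillin, A. (2022). Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. \emph{Bernoulli}, 28.

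\bibitem[Cheung and Piliouras(2021)]{CP21} Cheung, Y. K. and Piliouras, G. (2021). Online optimization in games via control theory: Connecting regret, passivity and Poincar\'e recurrence. \emph{ICML}.

\bibitem[Chizat(2022)]{Chi22} Chizat, L. (2022). Mean-field Langevin dynamics: Exponential convergence and annealing. \emph{Trans. Mach. Learn. Res.}

\bibitem[Dolbeault et al.(2012)]{DNS12} Dolbeault, J., Nazaret, B., and Savar\'e, G. (2012). From Poincar\'e to logarithmic Sobolev inequalities: A gradient flow approach. \emph{SIAM J. Math. Anal.}, 44.

\bibitem[Ghai et al.(2022)]{GLH22} Ghai, U., Lu, Z., and Hazan, E. (2022). Non-convex online learning via algorithmic equivalence. \emph{NeurIPS}.

\bibitem[Guo et al.(2022)]{GHLR22} Guo, W., Hur, Y., Liang, T., and Ryan, C. (2022). Online learning to transport via the minimal selection principle. \emph{COLT}.

\bibitem[Hazan et al.(2007)]{HAK07} Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 69.

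\bibitem[Hazan et al.(2017)]{HSZ17} Hazan, E., Singh, K., and Zhang, C. (2017). Efficient regret minimization in non-convex games. \emph{ICML}.

\bibitem[H\'eliou et al.(2020)]{HMMR20} H\'eliou, A., Martin, M., Mertikopoulos, P., and Rahier, T. (2020). Online non-convex optimization with imperfect feedback. \emph{NeurIPS}.

\bibitem[Jansons and Lythe(1998)]{JL98} Jansons, K. M. and Lythe, G. D. (1998). Stochastic Stokes drift. \emph{Phys. Rev. Lett.}, 81.

\bibitem[Lacker and Le Flem(2023)]{LL23} Lacker, D. and Le Flem, L. (2023). Sharp uniform-in-time propagation of chaos. \emph{Probab. Theory Related Fields}, 187.

\bibitem[Lions and Magenes(1972)]{LM72} Lions, J.-L. and Magenes, E. (1972). \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I. Springer.

\bibitem[Nitanda et al.(2022)]{NWS22} Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}.

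\bibitem[Otto and Villani(2000)]{OV00} Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173.

\bibitem[Reimann(2002)]{Rei02} Reimann, P. (2002). Brownian motors: Noisy transport far from equilibrium. \emph{Phys. Rep.}, 361.

\bibitem[Soleymani et al.(2026)]{SFJ26} Soleymani, A., Farina, G., and Jaillet, P. (2026). Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.

\bibitem[Suggala and Netrapalli(2020)]{SN20} Suggala, A. S. and Netrapalli, P. (2020). Online non-convex learning: Following the perturbed leader is optimal. \emph{ALT}.

\bibitem[Vempala and Wibisono(2019)]{VW19} Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. \emph{NeurIPS}.

\bibitem[Willems(1972)]{Wil72} Willems, J. C. (1972). Dissipative dynamical systems, Part I: General theory. \emph{Arch. Ration. Mech. Anal.}, 45.

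\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:properties}}

\subsection{Well-posedness and dissipation}

\begin{proof}[{\bf Proof of Lemma \ref{lem:wp}}]
The form $(f,\zeta)\mapsto(\beta\nabla f+fb_t,\nabla\zeta)$ is measurable in $t$ and bounded on $H^1$. On the diagonal it is at least $\frac\beta2\|\nabla f\|^2-\frac{\kappa^2}{2\beta}\|f\|^2$. For such forms, Lions' theorem gives a unique solution in the stated class, with $\partial_tf\in L^2(0,T;(H^1)^*)$ \citep[Chapter 3]{LM72}. Mollification in time justifies the chain rule for $\int\Theta(f_t)\,d\pi$ whenever $\Theta'$ is Lipschitz on the range of $f$. The same holds for vector-valued solutions.

Testing with $1$ shows that mass is conserved. The chain rule gives $\frac d{dt}\|f_-\|^2\le\frac{\kappa^2}{2\beta}\|f_-\|^2$, so $f\ge0$. If $\tilde f$ is the solution for another field $\tilde b$ bounded by $\kappa$, then
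\[
\frac d{dt}\|f-\tilde f\|^2\le\frac{\kappa^2}\beta\|f-\tilde f\|^2+\frac1\beta\|f(b-\tilde b)\|^2 .
\]
Gr\"onwall's inequality and dominated convergence give the continuity statements. Finally, a Fokker--Planck equation with a constant non-degenerate diffusion matrix and a Borel drift of at most linear growth has at most one weakly continuous probability solution for each initial law \citep[Chapter 9]{BKRS15}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:diss}}]
We omit the time index. The map $h\mapsto\psi$ is linear, symmetric and bounded, so \eqref{eq:weak} and \eqref{eq:psi} give
\begin{equation}\label{eq:d1}
\frac d{dt}\frac12\|\nabla\psi\|^2=-\beta\|h\|^2-(b,\nabla\psi)-(hb,\nabla\psi)\le-\beta(1-\Pe)\|h\|^2-(b,\nabla\psi).
\end{equation}

Next, put $\phi=h_-^2$, so that $\nabla\phi=-2h_-\nabla h$. By the chain rule and Young's inequality,
\begin{align*}
\frac d{dt}\int h_-^4\,d\pi&=-12\int h_-^2\,\nabla h\cdot(\beta\nabla h+fb)\,d\pi
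=-3\beta\|\nabla\phi\|^2+6(h_-fb,\nabla\phi)\\
&\le-\frac{3\beta}2\|\nabla\phi\|^2+\frac{6\kappa^2}\beta\|h_-f\|^2 .
\end{align*}
Since $h_-\le1$ and $h$ has mean zero, we have $\ang{\pi,\phi}\le\ang{\pi,h_-}=\ang{\pi,h_+}\le\|h_+\|$. The Poincar\'e inequality therefore gives $\|\nabla\phi\|^2\ge\omega(\|\phi\|^2-\|h_+\|^2)$, and
\begin{equation}\label{eq:d2}
\frac1{6\omega}\frac d{dt}\int h_-^4\,d\pi\le\beta\Big(-\frac14\|\phi\|^2+\frac14\|h_+\|^2+\Pe^2\|h_-f\|^2\Big).
\end{equation}

Finally, $\KL(\rho\|\pi)=\int k(h)\,d\pi$ with $k(x)=(1+x)\log(1+x)-x$. For $x\ge0$ we have $k(x)\le x^2/2$. For $x\in[0,1]$,
\[
k(-x)=\sum_{r\ge2}\frac{x^r}{r(r-1)}\le\frac{x^2}2+\frac{x^3}2=\frac34x^2+\frac14x^4-\frac14x^2(1-x)^2 .
\]
Because $f=1-h_-$ on $\{h<0\}$, it follows that
\begin{equation}\label{eq:d3}
\KL(\rho\|\pi)\le\frac12\|h_+\|^2+\frac34\|h_-\|^2+\frac14\|\phi\|^2-\frac14\|h_-f\|^2 .
\end{equation}
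Multiply \eqref{eq:d3} by $\beta$ and add \eqref{eq:d2}. As $\Pe^2\le1/4$, the right-hand side is at most $\frac34\beta\|h\|^2$. Adding \eqref{eq:d1} proves the lemma.
\end{proof}

\subsection{Rapidly oscillating forces}

\begin{proof}[{\bf Proof of Lemma \ref{lem:avg}}]
Fix $\tau$, and let $\eps\to0$ with $\tau/\eps\in p\mathbb N$. The functions $W,U,\Sigma$ are evaluated at $s=t/\eps$.

{\bf Step 1: The averaged equation}. Define $m^\eps$ by $h_t=\eps(LW+m^\eps_t)$. It has mean zero and $m^\eps_0=-LW(0,\cdot)$. Since $\partial_t(\eps LW)=LU$, equation \eqref{eq:weak} becomes
\begin{equation}\label{eq:meps}
\frac d{dt}(m^\eps_t,\zeta)=-\big(\nabla(LW+m^\eps_t+q)+(LW+m^\eps_t)\nabla u_t,\ \nabla\zeta\big).
\end{equation}
Testing with $m^\eps$ bounds it in $L^\infty(0,\tau;L^2(\pi))\cap L^2(0,\tau;H^1)$, uniformly in $\eps\le1$. By \eqref{eq:meps}, the maps $t\mapsto(m^\eps_t,\zeta)$ are then equicontinuous. Along a subsequence, $m^\eps$ converges weakly in $L^2(0,\tau;H^1)$ to some $m^0$. Moreover, $(m^\eps_t-m^0_t,\zeta)\to0$ uniformly in $t$ and in $\zeta$ in compact subsets of $L^2(\pi)$. Thus, for every continuous periodic $\Phi:\R\to L^2(\pi)$ and every $t'\le\tau$,
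\begin{equation}\label{eq:average}
\int_0^{t'}\big(m^\eps_t,\Phi(t/\eps)\big)dt\longrightarrow\int_0^{t'}(m^0_t,\overline\Phi)\,dt .
\end{equation}
The averages of $W$ and $U$ vanish. Passing to the limit in \eqref{eq:meps} gives
\[
\frac d{dt}(m^0_t,\zeta)=-(\nabla m^0_t+\nabla q+j,\nabla\zeta).
\]
This determines $m^0$, so the whole family converges. By \eqref{eq:m}, $\|m^0_t-m\|\le e^{-\omega t}\|m^0_0-m\|$.

{\bf Step 2: The linear term}. We have
\[
\eps^{-2}(h_t,u_t)=\eps^{-1}(LW,U)+\eps^{-1}(m^\eps_t,U)+(LW+m^\eps_t,q).
\]
The first term integrates to zero, because $(LW,U)=-\frac12\partial_s\|\nabla W\|^2$. For the second, use $W(t/\eps,\cdot)$ as a test function in \eqref{eq:meps}:
\begin{align*}
\eps^{-1}\int_0^\tau(m^\eps_t,U)\,dt={}&\big(m^\eps_\tau-m^\eps_0,W(0,\cdot)\big)-\int_0^\tau(LW+m^\eps_t+q,LW)\,dt\\
&+\int_0^\tau(LW+m^\eps_t,\nabla u_t\cdot\nabla W)\,dt .
\end{align*}
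By \eqref{eq:average}, the first integral on the right tends to $\tau A$. The last one tends to zero. Indeed, $\nabla U\cdot\nabla W=\frac12\partial_s|\nabla W|^2$ has average zero, and $LW\,\nabla U\cdot\nabla W$ changes sign after half a period. Hence
\[
\lim_{\tau\to\infty}\lim_{\eps\to0}\frac1{\tau\eps^2}\int_0^\tau(h_t,u_t)\,dt=-A+(m,q).
\]

{\bf Step 3: The remaining terms}. By Step 1, the same double limit of $(\tau\eps^2)^{-1}\int_0^\tau(h_t,\varsigma_t)^2dt$ equals $\overline{(LW+m,\Sigma)^2}$. For the entropy, use the inequality $k(x)\ge xy-(e^y-1-y)$ with $y=\eps\Phi(t/\eps,\theta)$, where $\Phi$ is bounded, continuous and $p$-periodic. It gives
\[
\liminf_{\tau\to\infty}\liminf_{\eps\to0}\frac1{\tau\eps^2}\int_0^\tau\KL(\rho_t\|\pi)\,dt\ge\overline{(LW+m,\Phi)}-\frac12\overline{\|\Phi\|^2}.
\]
Letting $\Phi$ approximate $LW+m$ in $L^2$, the right-hand side tends to $\frac12(A+\|m\|^2)$. The lower double limit of $J_\iota(\tau)/(\tau\eps^2)$ is therefore at least $\Lambda>0$.
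\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:repeat}}]
Since $k$ is continuous and $0\le k(x)\le x^2$, the relative entropy is continuous in $h\in L^2(\pi)$. By Lemma \ref{lem:wp}, $J_\iota(\tau)$ is continuous under the stated approximations. It is also continuous in the initial density. Thus there are $r,c_0>0$ such that $J_\iota(\tau)\ge c_0$ whenever $\|h_0\|\le r$.

For these initial densities, the energy estimate gives $\|h_\tau\|\le M$ for some $M$. While $u=\varsigma=0$, the integrand of $J_\iota$ is non-negative and $\|h_t\|$ decays at rate $\beta\omega$. Choose $\tau'$ with $Me^{-\beta\omega(\tau'-\tau)}\le r$. By induction, each period starts with $\|h\|\le r$ and contributes at least $c_0$. The integrand is bounded below, which takes care of the last incomplete period.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:wave}}]
By scaling, assume $\beta=1$. Choose $\kappa_0\in((2-\iota)\sqrt\omega,\kappa)$. By the definition of $\omega$, there is $\varphi\in C_c^\infty$ with
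\begin{equation}\label{eq:phi}
(2-\iota)^2\|\nabla\varphi\|^2<\kappa_0^2\Var_\pi(\varphi).
\end{equation}
Let $a\in C_c^\infty$ be equal to $\kappa_0(\delta_1+|\nabla\varphi|^2)^{-1/2}$ on the support of $\varphi$, where $\delta_1>0$. Let $S$ be smooth, with $S(s+\frac12)=-S(s)$, $|S''|\le1$, and $\int_0^1(S'')^2\ge1-\delta_1$. Such a function is obtained by integrating a smoothed square wave twice. For a small period $p$, set
\[
W(s,\theta):=p^2a(\theta)\,S\Big(\frac{s-\varphi(\theta)}p\Big),\qquad q:=\frac{1-\iota}2\kappa_0^2\varphi,\qquad\Sigma:=KU .
\]
For fixed $\delta_1$, we have, uniformly as $p\to0$,
\[
U=O(p),\qquad\nabla U=-aS''\nabla\varphi+O(p),\qquad LW=aS''|\nabla\varphi|^2+O(p).
\]
In particular, $|\nabla U|\le\kappa_0+O(p)$. Now let $p\to0$ and then $\delta_1\to0$. By dominated convergence,
\[
A\to\kappa_0^2\|\nabla\varphi\|^2,\qquad j\to-\kappa_0^2\nabla\varphi\quad\text{in }L^2(\pi).
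\]
The solution of \eqref{eq:m} depends continuously on $j$, so $m\to\frac{1+\iota}2\kappa_0^2(\varphi-\ang{\pi,\varphi})$ in $L^2(\pi)$. The last term of $\Lambda$ is $O(p^2)$. Consequently,
\[
\Lambda\to
\begin{cases}
\frac12\kappa_0^2\big(\kappa_0^2\Var_\pi(\varphi)-\|\nabla\varphi\|^2\big),&\iota=1,\\[2pt]
\frac14\kappa_0^2\big(\kappa_0^2\Var_\pi(\varphi)-4\|\nabla\varphi\|^2\big),&\iota=0.
\end{cases}
\]
Both limits are positive by \eqref{eq:phi}. Fix $\delta_1$ and $p$ so that $\Lambda>0$, $\sup|U|<\delta$ and $\sup|\nabla U|<\kappa$.

For small $\eps$, Lemma \ref{lem:avg} yields $u$ on $[0,\tau]$ with $|u|\le\delta$, $|\nabla u|\le\kappa$ and $J_\iota(\tau)>0$. If $\iota=1$, then $q=0$ and the time integral of $u$ vanishes. Add a unit interval with $u=0$ at each end, which does not decrease $J_\iota$. Then mollify slightly in time, which preserves the bounds and the time integral. Lemma \ref{lem:repeat} completes the proof.
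\end{proof}

\section{Proofs of Section \ref{sec:mf}}

\subsection{The spectral gap method}

\begin{proof}[{\bf Proof of Theorem \ref{thm:gap}}]
Since $u_t\in H^1$, equation \eqref{eq:psi} gives $(\nabla u_t,\nabla\psi_t)=\ang{\rho_t-\pi,u_t}$. Integrating Lemma \ref{lem:diss} and using \eqref{eq:Psibound} proves the first claim. The second is Proposition \ref{prop:wave} with $\iota=1$ and $K=0$.
\end{proof}

\subsection{Two-layer networks}

\begin{proof}[{\bf Proof of Lemma \ref{lem:benchmark}}]
The averaged squared error is convex and weakly continuous. The relative entropy is strictly convex and has weakly compact sublevel sets. Hence there is a unique minimizer $\pi$. Put
\[
w:=2\int\big(\ang{\pi,\sigma(x,\cdot)}-y\big)\sigma(x,\cdot)\,Q(dx,dy),
\]
so that $w$ is bounded and $|\nabla w|\le G$. Compare $\pi$ with $\pi+s(\rho-\pi)$, use the convexity of the entropy, and let $s\downarrow0$. This shows that $\pi$ minimizes $\ang{\rho,w}+\beta\KL(\rho\|\gamma)$. The Gibbs variational principle gives $\pi\propto e^{-w/\beta}\gamma$.

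For $\zeta\in C_c^\infty$, choose $c_0$ so that $(\zeta-c_0)(d\pi/d\gamma)^{1/2}$ has mean zero under $\gamma$. The Gaussian Poincar\'e inequality for this function gives
\[
\sqrt{\lambda/\beta}\,\|\zeta-c_0\|\le\|\nabla\zeta\|+\frac G{2\beta}\|\zeta-c_0\|,
\]
which is the bound on $\omega$. Finally, Gaussian concentration yields $\ang{\gamma,e^{\pm(w-\ang{\gamma,w})/\beta}}\le e^{g^2/2}$. Therefore $1+\chi^2(\gamma\|\pi)=\ang{\gamma,e^{w/\beta}}\ang{\gamma,e^{-w/\beta}}\le e^{g^2}$.
\end{proof}

For $\pi\propto e^{-w/\beta}\gamma$ and bounded $v$, we will use the identity
\begin{equation}\label{eq:gibbs}
\ang{\rho-\pi,v}+\beta\KL(\rho\|\gamma)-\beta\KL(\pi\|\gamma)=\ang{\rho-\pi,v-w}+\beta\KL(\rho\|\pi).
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{thm:network}}]
{\bf 1. Upper bound.} Take $\pi=\rho^*_{S,T}$, with $w$ as in Lemma \ref{lem:benchmark}. The law of \eqref{eq:mf} solves \eqref{eq:FP} on $[0,T]$ with $b_t=\nabla(v_t-w)$ and $\kappa=2G$. By Lemma \ref{lem:wp}, it is the solution of \eqref{eq:weak}. Since $g\le1/10$, Lemma \ref{lem:benchmark} gives
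\[
\omega\ge\Big(\frac{19}{20}\Big)^2\frac\lambda\beta,\qquad\Pe\le\frac{40}{19}g\le\frac4{19},\qquad\|h_0\|\le2g .
\]
We first bound $\|h_S\|$. Testing \eqref{eq:weak} with $h_t$ gives
\[
\frac12\frac d{dt}\|h_t\|^2\le-\|\nabla h_t\|\big(\beta\|\nabla h_t\|-\kappa\|f_t\|\big)\le-\beta\sqrt\omega\,\|\nabla h_t\|\big(\|h_t\|-\Pe\,(1+\|h_t\|)\big).
\]
Thus $\|h_t\|$ cannot increase while it exceeds $\Pe/(1-\Pe)$, a number at most $8g/3$. It follows that $\|h_S\|\le8g/3$, and
\[
\frac2{3\omega}\|h_S\|^2\le\frac23\Big(\frac{20}{19}\Big)^2\frac{64}9\,\frac{\beta g^2}\lambda\le\frac{6G^2}{\lambda^2}.
\]
By \eqref{eq:linearize} and \eqref{eq:gibbs},
\[
F(\rho_t,Z_t)-F(\pi,Z_t)\le\ang{\rho_t-\pi,v_t-w}+\beta\KL(\rho_t\|\pi).
\]
Apply Theorem \ref{thm:gap}(1) on $[S,T]$ and note that $\frac14-\frac4{19}>\frac1{26}$.

{\bf 2. Lower bound.} Take $\pi=\gamma$, for which $\beta\sqrt\omega=\sqrt{\lambda\beta}$. We treat $\iota=1$ and $\iota=0$ together, under the assumption $(2-\iota)\sqrt{\lambda\beta}<G$. Choose $\kappa$ strictly between these two numbers. Then choose $0<\delta_0<\min(C_\sigma,C_z)$ so small that $e_0:=C_\sigma+C_z-2\delta_0$ satisfies $2e_0C_1\ge\kappa$.

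Let $u$ be given by Proposition \ref{prop:wave} with $\delta=2e_0\delta_0$ and $K=1/(2e_0)$, and let $\rho_t$ be the corresponding flow started at $\gamma$. For $M>0$, define
\[
\sigma(x,\theta):=C_\sigma-\delta_0+\frac{u_{x/M}(\theta)}{2e_0},\qquad X_t:=Mt,\qquad Y_t:=\ang{\rho_t,\sigma(X_t,\cdot)}-e_0 .
\]
Then $\sigma\in[C_\sigma-2\delta_0,C_\sigma]$, $|\nabla\sigma|\le C_1$, and $Y_t\in[-C_z,-C_z+2\delta_0]$. All derivatives of $\sigma$ are bounded and compactly supported in $\theta$, and $|D_x\sigma|\le C_1$ for large $M$. By \eqref{eq:FP}, $Y$ has a bounded derivative. The assumptions of \citet{BHZ26} therefore hold, with zero volatility.

The residual of $\rho_t$ equals $e_0$ at all times, so $v_t-u_t$ is constant. Hence $\rho_t$ is the solution of \eqref{eq:mf} for this neuron and these data. If $\iota=1$, then \eqref{eq:linearize} gives
\[
\cR(0,T)\ge\int_0^T\big[F(\rho_t,Z_t)-F(\gamma,Z_t)\big]dt=J_1(T)\ge cT-C .
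\]
If $\iota=0$, the same expansion gives $\cR_0(T)=J_0(T)\ge cT-C$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:tanh}}]
Take $\pi=\gamma$, which is the standard Gaussian measure. Write $\sigma_i(\theta)=\tanh(i\theta)$ for $i=1,2$. Let $\alpha=(\alpha_1,\alpha_2)$ be a smooth $p$-periodic path that runs once per period around the boundary of $[-1,1]^2$. We require that it pauses at each corner, that $|\alpha'|\le1$, and that $\alpha(s+p/2)=-\alpha(s)$. Choose a continuous $p$-periodic $x(s)\in[1,2]$ with $x(s)=i$ whenever $\alpha_i'(s)\ne0$. With $e=\alpha_1'+\alpha_2'$, we have $|e|\le1$ and
\[
2e(s)\sigma(x(s),\cdot)=2\partial_s(\alpha_1\sigma_1+\alpha_2\sigma_2).
\]
After scaling to unit temperature, we apply Lemma \ref{lem:avg} with
\[
\iota=1,\qquad W=\frac2\beta(\alpha_1\sigma_1+\alpha_2\sigma_2),\qquad q=0,\qquad\Sigma=\beta^{-1/2}\sigma(x(s),\cdot).
\]
Since $L\zeta=\zeta''-\theta\zeta'$, we find
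\[
j=\frac4{\beta^2}\,\overline{\alpha_1\alpha_2'}\,\big(\sigma_1''\sigma_2'-\sigma_2''\sigma_1'\big).
\]
The loop encloses a non-zero area and $\sigma_1'/\sigma_2'$ is not constant, so $j$ is a non-zero odd function. Equation \eqref{eq:m} reads $m'=-j$. Thus $m$ is even and orthogonal to the odd function $\Sigma$. It follows that
\[
\Lambda=c_1\beta^{-4}-c_2\beta^{-2}-c_3\beta^{-3},
\]
where the constants do not depend on $\beta$ and $c_1>0$. This is positive for small $\beta$.

We obtain paths $e_t\in[-1,1]$ and $X_t\in[1,2]$ on an interval $[0,\tau]$ such that $J_1(\tau)>0$ for $\varsigma_t=\sigma(X_t,\cdot)$ and $u_t=2e_t\varsigma_t$. Multiply $e$ and $X$ by a continuous cutoff that vanishes at $0$ and $\tau$ and equals one outside small neighborhoods of these points. By Lemma \ref{lem:repeat}, they extend to continuous periodic paths with $J_1(T)\ge cT-C$. Finally, set $Y_t=\ang{\rho_t,\sigma(X_t,\cdot)}-e_t\in[-2,2]$. As in the preceding proof, $\rho_t$ solves \eqref{eq:mf} and $\cR(0,T)\ge J_1(T)$.
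\end{proof}

\subsection{The exact threshold}

\begin{proof}[{\bf Proof of Theorem \ref{thm:exact}}]
The second claim is the case $\iota=0$ in the proof of Theorem \ref{thm:network}. For the first, take $\pi=\gamma$. Convexity of the square gives $\cR_0(T)\le\int_0^T(h_t,v_t)\,dt$. It suffices to show that this integral is non-positive for every bounded $v$ with $|\nabla v|\le G$, where $f$ solves \eqref{eq:weak} with $b=\nabla v$ and $f_0=1$.

By cutting off, mollifying, and multiplying by a constant close to one, we can approximate $v$ by smooth compactly supported functions with gradient at most $G$. The functions and their gradients converge boundedly and almost everywhere. By Lemma \ref{lem:wp}, we may assume that $v$ itself is smooth and compactly supported. Then
\[
\partial_tf=\beta Lf+\nabla v\cdot\nabla f+(Lv)f,
\]
and the comparison principle gives $e^{-Mt}\le f_t\le e^{Mt}$ with $M=\sup|Lv|$.

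The Ornstein--Uhlenbeck semigroup $\mathsf P_t=e^{t\beta L}$ is symmetric and satisfies $\nabla\mathsf P_t=e^{-\lambda t}\mathsf P_t\nabla$. Define the bounded vector field
\[
\Gamma_t:=-\int_0^te^{-\lambda(t-s)}\mathsf P_{t-s}(f_s\nabla v_s)\,ds .
\]
It is the weak solution of $\partial_t\Gamma=\beta L\Gamma-\lambda\Gamma-f\nabla v$ with $\Gamma_0=0$. For $\zeta\in H^1$, Duhamel's formula gives
\begin{equation}\label{eq:flux}
(h_t,\zeta)=-\int_0^t\big(f_s\nabla v_s,\nabla\mathsf P_{t-s}\zeta\big)ds=(\Gamma_t,\nabla\zeta).
\end{equation}
Put $a=\Gamma/f$. The bounds on $f$ and $\Gamma$ allow us to apply the chain rule to $|\Gamma|^2/(2f)$:
\[
\frac d{dt}\int\frac{|\Gamma|^2}{2f}\,d\gamma=-\beta(\nabla\Gamma,\nabla a)-\lambda(\Gamma,a)-(f\nabla v,a)+\Big(\beta\nabla f+f\nabla v,\nabla\frac{|a|^2}2\Big).
\]
Here $(\nabla\Gamma,\nabla a)=\int|\nabla a|^2f\,d\gamma+(\nabla f,\nabla|a|^2/2)$. Also, $(f\nabla v,a)=(\Gamma,\nabla v)=(h,v)$ by \eqref{eq:flux}. This proves \eqref{eq:action}, whose right-hand side is non-positive when $G^2\le4\lambda\beta$. Since $a_0=0$, integration yields
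\[
\int_0^T(h_t,v_t)\,dt\le-\frac12\int|a_T|^2d\rho_T\le0 .\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:particle}}

\begin{proof}[{\bf Proof of Theorem \ref{thm:particle}}]
Let $\pi\propto e^{-w/\beta}\gamma$ minimize $\sum_{k\le n}F(\cdot,z_k)$. With $\kappa=2G$ and $g\le1/20$, Lemma \ref{lem:benchmark} gives
\[
\beta\omega\ge0.95\lambda,\qquad\Pe\le4/39 .
\]
Let $\cG_k$ be generated by $\theta^j_l$ for $j\ge2$ and $l\le k$. Denote by $\nu_k$ and $\nu_k^+$ the conditional laws of $\theta^1_k$ given $\cG_k$ and $\cG_{k+1}$, respectively. Their densities with respect to $\pi$ are $\mathsf f_k$ and $\mathsf f_k^+$. The potential $v_k:=2e^1_k\sigma(x_k,\cdot)$ is $\cG_k$-measurable.

{\bf Step 1: Observing the other neurons}. Given $\cG_k$ and $\theta^1_k=\theta$, the vector $(\theta^j_{k+1})_{j\ge2}$ has a Gaussian density $p_\theta$. Its covariance does not depend on $\theta$ and is at least $\beta\bar\eta_kI$. For two values of $\theta$, the squared distance between the means is at most
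\[
\frac{16\bar\eta_k^2C_1^2C_\sigma^2}{N-1}\le\frac{4\bar\eta_k^2G^2}{N-1}.
\]
Let $\bar p=\int p_\theta\,\nu_k(d\theta)$. Since $\chi^2$ is convex in its second argument,
\[
\chi^2(p_\theta\|\bar p)\le\exp\Big(\frac{4G^2\eta_k}{\beta(N-1)}\Big)-1\le\frac{\lambda\eta_k}{40N}.
\]
Bayes' formula gives $\mathsf f_k^+(\theta)=\mathsf f_k(\theta)p_\theta/\bar p$, with both densities evaluated at the observed vector. Therefore
\begin{equation}\label{eq:bayes}
\E[\mathsf f_k^+\mid\cG_k]=\mathsf f_k,\qquad\E\big[\|\mathsf f_k^+-\mathsf f_k\|^2\mid\cG_k\big]\le\frac{\lambda\eta_k}{40N}\|\mathsf f_k\|^2 .
\end{equation}
Along segments of densities in $L^2(\pi)$, the second derivative of $\Psi$ is at most $3/\omega$. By Taylor's formula and \eqref{eq:bayes},
\begin{equation}\label{eq:bayesPsi}
\E\Psi(\nu_k^+)\le\E\Psi(\nu_k)+\frac{C\eta_k}N\E\|\mathsf f_k\|^2 .
\end{equation}

{\bf Step 2: Moving the first neuron}. The update of $\theta^1_k$ is the value at time $\eta_k$ of
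\[
d\vartheta_t=-\big[\lambda\vartheta_t+\nabla v_k(\vartheta_0)\big]dt+\sqrt{2\beta}\,dB_t,\qquad\vartheta_0=\theta^1_k,
\]
where $B$ is independent of $(\cG_{k+1},\theta^1_k)$. Let $\mu_t=f_t\pi$ be the law of $\vartheta_t$ given $\cG_{k+1}$, so that $\mu_0=\nu_k^+$ and $\mu_{\eta_k}=\nu_{k+1}$. By It\^o's formula and Lemma \ref{lem:wp}, $f_t$ solves \eqref{eq:weak} with
\[
b_t=\nabla(v_k-w)+r_t,\qquad r_t(\theta):=\E\big[\nabla v_k(\vartheta_0)-\nabla v_k(\vartheta_t)\,\big|\,\cG_{k+1},\vartheta_t=\theta\big].
\]
The field $\nabla v_k+r_t$ is a conditional expectation of $\nabla v_k(\vartheta_0)$. Hence $|b_t|\le2G$ and $|r_t|\le2G$.

The energy estimate gives
\[
\frac d{dt}\|f_t\|^2\le-\beta\omega\big(\|f_t\|^2-1\big)+\frac{4G^2}\beta\|f_t\|^2\le-0.94\lambda\big(\|f_t\|^2-1.1\big).
\]
Suppose $\E\|\mathsf f_k\|^2\le2$, which holds for $k=1$. Then \eqref{eq:bayes} yields
\[
\E\|f_t\|^2\le1.1+e^{-0.94\lambda t}(0.9+\lambda\eta_k/40).
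\]
This is at most $3$ on $[0,\eta_k]$ and at most $2$ at $t=\eta_k$. By induction, these bounds hold in every round.

Concatenating the interpolations writes the first neuron as a stationary Ornstein--Uhlenbeck process plus a term bounded by $G/\lambda$. Thus $\E|\vartheta_t|^2\le Cd$ and $\E|\vartheta_t-\vartheta_0|^2\le Cd\eta_k$. The Hessian of $v_k$ is bounded, so Jensen's inequality and It\^o's formula give
\begin{equation}\label{eq:disc}
\E\|r_t\|^2_{L^2(\mu_t)}\le Cd\eta_k,\qquad\big|\E\ang{\mu_t-\nu_k,v_k}\big|=\big|\E[v_k(\vartheta_t)-v_k(\vartheta_0)]\big|\le Cd\eta_k .
\end{equation}

{\bf Step 3: Dissipation in one round}. Since $\mu_t=(1+h_t)\pi$,
\[
\|r_t\|^2=\|r_t\|^2_{L^2(\mu_t)}-(|r_t|^2,h_t)\le\|r_t\|^2_{L^2(\mu_t)}+2G\|r_t\|\|h_t\| .
\]
It follows that $\|r_t\|\le\|r_t\|_{L^2(\mu_t)}+2G\|h_t\|$, and hence
\[
|(r_t,\nabla\psi_t)|\le\beta\Big(\Pe+\frac1{50}\Big)\|h_t\|^2+C\|r_t\|^2_{L^2(\mu_t)} .
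\]
We have $\frac14-2\Pe-\frac1{50}\ge\frac1{50}$, and \eqref{eq:Psibound} gives $\frac\beta{50}\|h_t\|^2\ge\frac\lambda{40}\Psi(\mu_t)$. Lemma \ref{lem:diss} and \eqref{eq:gibbs} now imply
\begin{equation}\label{eq:round}
\ang{\mu_t-\pi,v_k}+\beta\KL(\mu_t\|\gamma)-\beta\KL(\pi\|\gamma)+\frac d{dt}\Psi(\mu_t)+\frac\lambda{40}\Psi(\mu_t)\le C\|r_t\|^2_{L^2(\mu_t)} .
\end{equation}

Two more estimates replace $\mu_t$ by $\nu_{k+1}$. Comparing $\vartheta$ on $[t,\eta_k]$ with the stationary Ornstein--Uhlenbeck process, Girsanov's theorem and the data processing inequality give
\[
\KL(\nu_{k+1}\|\gamma)\le\KL(\mu_t\|\gamma)+\frac{G^2\eta_k}{4\beta}.
\]
Lemma \ref{lem:diss} also gives $\frac d{dt}\Psi(\mu_t)\le2G\|h_t\|/\sqrt\omega$. By Step 2, $\E\Psi(\nu_{k+1})\le\E\Psi(\mu_t)+C\eta_k$.

Average \eqref{eq:round} over $t\in[0,\eta_k]$ and take expectations. Writing $\Psi_k=\E\Psi(\nu_k)$ and using \eqref{eq:bayesPsi} and \eqref{eq:disc}, we obtain
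\begin{multline*}
\E\big[\ang{\nu_k-\pi,v_k}+\beta\KL(\nu_{k+1}\|\gamma)\big]-\beta\KL(\pi\|\gamma)\\
\le\frac{\Psi_k}{\eta_k}-\Big(\frac1{\eta_k}+\frac\lambda{40}\Big)\Psi_{k+1}+C\Big(d\eta_k+\frac1N\Big).
\end{multline*}
By the condition on the steps, the terms in $\Psi$ sum to at most $\Psi_1/\eta_1\le C/\eta_1$. Since $\nu_1=\gamma$ and relative entropy is non-negative, we may shift its index. Thus
\begin{equation}\label{eq:sum}
\sum_{k=1}^n\Big(\E\big[\ang{\nu_k-\pi,v_k}+\beta\KL(\nu_k\|\gamma)\big]-\beta\KL(\pi\|\gamma)\Big)\le C\Big(\frac1{\eta_1}+d\sum_{k=1}^n\eta_k+\frac nN\Big).
\end{equation}

{\bf Step 4: From one neuron to the network}. Fix $k$, and write $s_i=\sigma(x_k,\theta^i_k)$, $\bar s=N^{-1}\sum_is_i$ and $s_*=\ang{\pi,\sigma(x_k,\cdot)}$. Since $e^i_k=\bar s-y_k+(\bar s-s_i)/(N-1)$,
\begin{align*}
\frac1N\sum_i2e^i_k(s_i-s_*)&=2(\bar s-y_k)(\bar s-s_*)-\frac2{N(N-1)}\sum_i(s_i-\bar s)^2\\
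&\ge(\bar s-y_k)^2-(s_*-y_k)^2-\frac{2C_\sigma^2}{N-1}.
\end{align*}
By exchangeability, the expectation of the left-hand side is $\E\ang{\nu_k-\pi,v_k}$.

The tensorization inequality for entropy \citep[Chapter 4]{BLM13} states that
\[
\KL(P_k\|\gamma^{\otimes N})\le\sum_i\E\KL\big(\mathrm{Law}(\theta^i_k\mid\theta^j_k,\ j\ne i)\,\big\|\,\gamma\big).
\]
By convexity, conditioning on the entire history of the other neurons can only increase each term. The sum is therefore at most $N\,\E\KL(\nu_k\|\gamma)$. Consequently, $F^N(P_k,z_k)-F(\pi,z_k)$ exceeds the $k$-th summand of \eqref{eq:sum} by at most $4C_\sigma^2/N$. This proves the first claim.

{\bf Step 5: Continuous time}. For large $n$, apply the first claim with $\eta_k=\eta=T/n$ and $z_k=Z_{(k-1)\eta}$. For every $\rho$ with finite relative entropy,
\[
\eta\sum_{k=1}^n\big[F^N(P_k,z_k)-F(\rho,z_k)\big]\le C\Big(1+d\eta T+\frac TN\Big).
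\]
The coefficients of \eqref{eq:particle} are continuous in time and Lipschitz in space. For fixed $N$, the scheme therefore converges in law to \eqref{eq:particle} at each time as $\eta\to0$. The functional $F^N$ is non-negative and jointly lower semicontinuous. Fatou's lemma gives the second claim.
\end{proof}

\end{document}
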